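# Complexity of Inferences in Semi-Qualitative Probabilistic Networks with Few Quantified Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-qualitative probabilistic networks (SQPNs) describe some nodes of a Bayesian network by numerical tables and the others by signs of influences and additive synergies. They are meant for models in which most numbers are missing, yet the published hardness proofs use more tables as the input grows. This paper studies exact inference over binary variables when few nodes are quantified. The inference asks whether evidence can move a query probability above (or below) its prior value.

We show that one quantified node is as hard as any number of them. Every inference reduces in polynomial time to one with a single quantified node and a single observation, and bounded in-degree is preserved. The reduction uses additive synergies, and its one table depends only on the size of the input. Such inferences are therefore $\mathsf{coNP}^{\mathsf{PP}}$-hard for some constant in-degree, and $\mathsf{coNP}$-hard for some constant treewidth. Polytrees behave differently: with $k$ quantified nodes, at most $d$ parents per node and any number of observations, inference takes time $F(k,d)$ times a fixed polynomial.

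## Introduction

A qualitative probabilistic network (QPN) keeps the graph of a Bayesian network and replaces its numbers by signs (Wellman 1990). Signs can be propagated in polynomial time, for one observation (Druzdzel and Henrion 1993) or several (Renooij, van der Gaag, and Parsons 2002). They often leave trade-offs unresolved, so Parsons and Dohnal (1993) and Renooij and van der Gaag (2002) added numerical information. The latter propose to start from a QPN, quantify a few nodes at a time, and examine the resulting SQPN after each step.

De Campos and Cozman (2005) showed that finding a counterexample to an influence in an SQPN is $\mathsf{NP}^{\mathsf{PP}}$-hard. For binary polytrees, de Campos and Cozman (2013) gave a linear-time algorithm for one observation and proved $\mathsf{coNP}$-hardness for many. Related hardness results concern fully quantified trade-offs (Liu and Wellman 1998) and interval-valued influences (Kwisthout and Tel 2008). All these reductions write the instance into a growing number of numerical assessments. They leave open whether inference is tractable while only a few nodes have been quantified.

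This paper answers that question for binary networks with influences and additive synergies. There are two main results:

1. On general graphs, the full difficulty appears with the first table. Inference with one quantified node and one observation is polynomial-time equivalent to unrestricted SQPN inference, and the reduction preserves bounded in-degree (Theorem 10).
2. On polytrees, inference is fixed-parameter tractable in the number of quantified nodes and the in-degree, however many nodes are observed (Theorem 7).

The obstacle to the first result is that a qualitative node may always ignore its parents, while one table of bounded size sees only a bounded number of nodes. We show that a single inequality on those nodes can nevertheless force prescribed numerical behaviour on arbitrarily many others. The idea of certifying hidden devices through a few statistics comes from self-testing (Mayers and Yao 2004). The idea of testing a whole circuit with a constant number of patterns comes from hardware design (Friedman 1973).

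## Qualitative Probabilistic Networks

We use the model of de Campos and Cozman (2013). Variables take values in $\{0,1\}$. The *table* of a node $X$ is the function $f(\pi)=P(X=1\mid \mathrm{pa}(X)=\pi)$.

**Definition 1** *A parent has a positive, negative or zero* influence *if $f(1,\mathbf x)-f(0,\mathbf x)$ is respectively $\ge0$, $\le0$ or $=0$ for all values $\mathbf x$ of the other parents. Two parents have a positive, negative or zero* (additive) synergy *if the corresponding condition holds for*
$$f(1,1,\mathbf x)+f(0,0,\mathbf x)-f(1,0,\mathbf x)-f(0,1,\mathbf x).$$
*An influence or synergy that is not assessed is* ambiguous *and imposes no constraint.*

**Definition 2** *An SQPN $\mathcal N$ is an acyclic digraph in which each node is either* quantified*, with a given rational table, or* qualitative*, with a list of influences and synergies. A table satisfying that list is* allowed*. We write $P\in\mathcal N$ if $P$ is the distribution of the Bayesian network obtained by choosing an allowed table for each qualitative node.*

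A root with a numerical prior counts as quantified. Constant tables are always allowed. So are tables that depend on a single parent, in a direction compatible with its influence.

**Definition 3** *Let $Q$ be an unobserved node, $q$ the event $Q=1$, and $\mathbf e$ the evidence.* `SQPN-NEGINF` *asks whether $P(q\mid\mathbf e)\le P(q)$ for all $P\in\mathcal N$ with $P(\mathbf e)>0$.* `SQPN-POSINF` *asks the same with $\ge$.*

A *counterexample* to the first query is thus a $P\in\mathcal N$ with $P(q,\mathbf e)>P(q)P(\mathbf e)$. We write SZ for the number of bits in the input and $d$ for the maximum number of parents. The results are unaffected if every node is charged $2^d$ numbers, as in the cited paper.

## Complexity Results

The first part of this section shows how signs can enforce numbers, given a fixed supply of fair coins. The second part gives the algorithm for polytrees and is independent of the rest. The third part removes the coins and proves the main theorem.

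The difference $P(q,\mathbf e)-P(q)P(\mathbf e)$ is quadratic in each table, so its maximum need not occur at extreme tables. Our reduction therefore preserves real-valued choices exactly, and relies on no upper bound for the general problem.

### Signs versus Numbers

A *pentagon node* has five cyclically ordered parents, with zero synergy on the five non-consecutive pairs. A zero synergy says that no monomial of the multilinear expansion of the table contains both parents. The allowed tables are therefore the $[0,1]$-valued members of the space $\mathcal P$ spanned by $1$, the $z_i$ and the $z_iz_{i+1}$, with indices modulo 5. One member of $\mathcal P$ is
$$\kappa(z)=z_2+z_3+z_4-z_1z_2-z_2z_3-z_3z_4-z_4z_5+z_5z_1 .$$
It equals half the number of changes along the string $z$, rounded down. Up to flipping bits, it is the slack of an odd-cycle inequality of the cut polytope (Barahona and Mahjoub 1986).

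Let $\Pi$ consist of $00000,10000,11000,11100,11110$ and their complements. Put $z^\bullet=01010$ and $z^\circ=00100$. The table $\kappa/2$ is $0$ on $\Pi$, is $1$ at $z^\bullet$, and is $1/2$ at $z^\circ$. The next lemma shows that the deterministic entries force the random one.

**Lemma 4** *There is a constant $C_0\ge1$ with the following property. Let $g\in\mathcal P$ satisfy $|g|\le\delta$ on $\Pi$, and let $-\gamma$ be its coefficient of $z_2z_3$. Then $|g-\gamma\kappa|\le C_0\delta$ everywhere. If also $|g(z^\bullet)-1|\le\delta$, then $|g-\kappa/2|\le3C_0\delta$ everywhere.*

**Proof** Suppose first that $g=a_0+\sum a_iz_i+\sum b_iz_iz_{i+1}$ vanishes on $\Pi$.

- The five listed strings give $a_0=a_1=0$ and $a_i=-b_{i-1}$ for $i=2,3,4$.
- The strings $00001,\dots,01111$ give $a_5=0$ and $a_i=-b_i$ for $i=2,3,4$.
- The string $11111$ gives $b_5=-b_4$.

Hence $g=\gamma\kappa$. Restriction to $\Pi$ is therefore injective on the subspace $b_2=0$. This subspace contains $g-\gamma\kappa$ for every $g\in\mathcal P$, so equivalence of norms gives the first claim. The second follows by evaluating at $z^\bullet$, where $\kappa=2$. $\square$

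We now test arbitrarily many nodes $X_1,\dots,X_n$, possibly with repetitions, through one output. Given further nodes $Y_0,Z_1,Z_2,Z_4,Z_5$, a *chain* consists of nodes $Y_1,\dots,Y_n$, where $Y_i$ has parents $Y_{i-1}$ and $(Z_1,Z_2,X_i,Z_4,Z_5)$. The influence of $Y_{i-1}$ is positive. The other five parents have the zero synergies of a pentagon node, and $Z_2$ and $X_i$ have positive synergy.

Let $\mu_0,\mu_1$ be distributions for $(X_1,\dots,X_n)$. Let $p(z,y)$ be the probability of $Y_n=1$ when $Y_0=y$, $Z_j=z_j$ for $j\ne3$, and the $X_i$ are drawn from $\mu_{z_3}$. Define the *defect* of the chain by
$$\mathrm{def}=p(z^\circ,1)-2^{-n}+2C_0nA,\qquad A=\sum_{z\in\Pi}\bigl(1-p(z,1)+p(z,0)\bigr).$$

**Lemma 5** *For all allowed tables,*
$$\mathrm{def}\ge2^{-n}\max_i\max\{\mu_0(X_i=1),\ \mu_1(X_i=0)\}.$$
*If the maximum is zero, some allowed tables give $\mathrm{def}=0$.*

**Proof** For the last claim, give every $Y_i$ the table $y\,(1-\kappa(z)/2)$.

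For the first, the defect is the average of its values for fixed vectors $x^0\sim\mu_0$ and $x^1\sim\mu_1$, drawn independently. Fix these vectors, and call $i$ *good* if $x_i^0=0$ and $x_i^1=1$. It suffices to show that $\mathrm{def}\ge0$, and that $\mathrm{def}\ge2^{-n}$ when some $i$ is not good.

Let $f_i(y,z)$ be the table entry of $Y_i$ at $(y,z_1,z_2,x_i^{z_3},z_4,z_5)$, and put $g_i(z)=1-f_i(1,z)$. Then $g_i\in\mathcal P$. Influences multiply along a path, so
$$p(z,1)-p(z,0)=\prod_i\bigl(f_i(1,z)-f_i(0,z)\bigr),$$
and all factors lie in $[0,1]$. Hence $0\le g_i\le A$ on $\Pi$, and Lemma 4 gives $|g_i-\gamma_i\kappa|\le C_0A$.

From $g_i(z^\bullet)\le1$ we get $\gamma_i\le(1+C_0A)/2$. Moreover, $\gamma_i$ is a nonnegative multiple of $x_i^1-x_i^0$, by the positive synergy. So $\gamma_i\le0$ when $i$ is not good. Thus $f_i(1,z^\circ)\ge t_i-2C_0A$, where $t_i=1/2$ for good $i$ and $t_i=1$ otherwise. Finally,
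$$p(z^\circ,1)\ge\prod_if_i(1,z^\circ)\ge\prod_it_i-2C_0nA.\qquad\square$$

A *coin* is a quantified root with probability $1/2$.

**Lemma 6** *Fix $\rho^*=(2j+1)/2^{m+1}$ with integers $0\le j<2^m$. From $(\mathcal N,Q,\mathbf e)$ one can construct in polynomial time an SQPN $\mathcal M$, a list of* terminal *nodes, a Boolean function $r$ and a rational-valued function $\sigma$ of the terminals, and a rational $K>0$, such that, with $\rho=\mathbb E[r]$:*

*(a) if `SQPN-NEGINF` has a counterexample, some $P\in\mathcal M$ has $\rho=\rho^*$ and $\mathbb E[\sigma]>0$;*

*(b) otherwise, every $P\in\mathcal M$ has $\mathbb E[\sigma]\le K(\rho-\rho^*)^2$.*

*All quantified nodes of $\mathcal M$ are coins and terminals, and each node has at most $\max(d+2,6)$ parents. The number of terminals and $r$ depend only on $\rho^*$, while $\sigma$ and $K$ depend only on $\rho^*$ and SZ.*

**Proof** *The circuit.* Let $D\ge2$ be a common denominator of the numbers in $\mathcal N$. Replace each quantified node, with table $f$ and parent values $\pi$, by a circuit. The circuit reads $\lceil\log_2D\rceil$ fresh fair bits as an integer $J$ and outputs the truth value of $J<Df(\pi)$. Keep the qualitative nodes and call them *free*.

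Let $O$ be the conjunction of all the conditions $J<D$. Given $O=1$, the original variables have their distribution in $\mathcal N$ under the same qualitative tables. Add an output $I$ indicating $\mathbf e$, and two free roots $X_q,X_e$ with probabilities $a,b$. Write all circuits with two-input NAND gates. Then
$$\mathbb E[(Q-X_q)(I-X_e)\mid O=1]=P(q,\mathbf e)-P(q)P(\mathbf e)+(P(q)-a)(P(\mathbf e)-b).\tag{1}$$
Put $x=P(q)+P(\mathbf e)-a-b$. A counterexample, with $a=P(q)$ and $b=P(\mathbf e)$, makes (1) positive and $x=0$. If there is no counterexample, (1) is always at most $x^2/4$.

*The network.* Introduce eleven *control* coins $T_0,U_0,T_1,U_1,T_2,U_2$ and $W=(W_1,\dots,W_5)$, and modify the circuit as follows.

- Each fair bit becomes a pentagon node with parents $W$.
- On the left input of each gate, insert a *buffer* node with additional parents $T_1,U_1$. On the right input, insert one with additional parents $T_2,U_2$.
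- Each gate and each free node receives the additional parents $T_0,U_0$.

All these nodes are qualitative. Free nodes keep their assessments, pentagon nodes have their zero synergies, and everything else is ambiguous.

Call the tables *honest* if pentagon nodes use $\kappa/2$ and every other node behaves as follows. It outputs its $U_i$ when its $T_i$ is 1. Otherwise a buffer copies its input, a gate computes NAND, and a free node uses a table allowed in the circuit. Honest tables are allowed. They reproduce the circuit under the *run pattern*, in which $W=z^\circ$ and all $T_i,U_i$ are 0.

A *test* consists of two patterns $\tau_0,\tau_1$ of the controls and a list of nodes that, with honest tables, are 0 under $\tau_0$ and 1 under $\tau_1$. We use seventeen tests, in which unmentioned controls are 0.

- For each $z\in\Pi$, let $\tau_0$ have $T_0=1$ and $W=z$, and let $\tau_1$ have $T_0=U_0=1$ and $W=z^\bullet$. The list contains all gates, buffers, free nodes and pentagon nodes.
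- Let $\tau_{uv}$ have $T_1=T_2=1$, $U_1=u$ and $U_2=v$. Test the gates with $(\tau_{11},\tau_{uv})$ for $uv\neq11$. Test the left buffers with $(\tau_{0v},\tau_{1v})$ and the right buffers with $(\tau_{u0},\tau_{u1})$.

Let $n$ be a polynomial in SZ that bounds the number of nodes so far. Pad each list to length $n$ by repeating its last node, and attach a chain to it. The chains share five new coins $Y_0,Z_1,Z_2,Z_4,Z_5$. We apply Lemma 5 with $\mu_0,\mu_1$ the laws of the list given $\tau_0,\tau_1$.

For arbitrary allowed tables, let $\delta$ be the largest probability that a listed node is wrong under a pattern of its test. The defects are nonnegative and sum to at least $2^{-n}\delta$.

Every row of a buffer or gate used by the run pattern is reached in some test, except with probability $2\delta$. So that row is within $3\delta$ of the honest one. By Lemma 4, pentagon tables are within $3C_0\delta$ of $\kappa/2$. Now sample the nodes in topological order. This shows that, under the run pattern, their law is within total variation distance
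$$\delta'=3C_0n\delta$$
of the law for honest tables that keep the same run rows at the free nodes.

*The functions.* Let $G$ be the event that the run pattern occurs and $O=1$. With honest tables, $w=P(G)\ge2^{-n-11}$. Put
$$\sigma_0=1_G\,(Q-X_q)(I-X_e).$$
Using three more coins, let $r_0$ be a uniformly chosen member of $(Q,I,1-X_q,1-X_e)$ on $G$, and a fair bit off $G$. Using $m$ more coins as an integer $J$, let $r$ indicate $J+r_0\ge2^m-j$. The terminals are the coins, $Q,I,X_q,X_e,O$, and the ends of the chains.

With honest tables, $\mathbb E[\sigma_0]$ is $w$ times (1), and $\rho-\rho^*=2^{-m}wx/4$. Put $K=4^{m+1}2^{n+11}$. If there is no counterexample, honest tables therefore give $\mathbb E[\sigma_0]\le K(\rho-\rho^*)^2$. The functions $\sigma_0$ and $r$ read the circuit only under the run pattern, so arbitrary tables give
$$\mathbb E[\sigma_0]\le K(\rho-\rho^*)^2+2(K+1)\delta'.$$

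Each defect is an affine combination of probabilities conditional on values of coins. Hence the sum of the defects is the expectation of a function $\sigma_1$ of the terminals. Set
$$\sigma=\sigma_0-6C_0n(K+1)2^n\sigma_1,$$
taking $C_0$ to be an integer. Since $\mathbb E[\sigma_1]\ge2^{-n}\delta$, this proves (b). For (a), use honest tables and chains of defect zero. $\square$

### Polytrees

The construction above creates many loops. Without loops, the qualitative parts of a network can be summarized in constant size.

**Theorem 7** *For polytree SQPNs with at most $k$ quantified nodes, at most $d$ parents per node and arbitrary evidence, `SQPN-NEGINF` and `SQPN-POSINF` are solvable in time $F(k,d)\,\mathrm{SZ}^{O(1)}$, for a computable function $F$.*

**Proof** *Messages.* Mixing an allowed table with the constant $1/2$ keeps it allowed, and being a counterexample is an open condition. So we may restrict qualitative tables to have entries in $(0,1)$. All such choices give the same support. We may assume that they give $P(\mathbf e)>0$, since otherwise both answers are yes.

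Let $\mathcal A$ consist of $Q$ and its ancestors. Every $X\in\mathcal A\setminus\{Q\}$ has exactly one child in $\mathcal A$. The *side branches* of $X\in\mathcal A$ are the subtrees attached through its children outside $\mathcal A$. Define three quantities:

- $v_X=P(X=1)$;
- $u_X$ is the probability of $X=1$ given the evidence on its own side of the arc to its child in $\mathcal A$, or given all evidence if $X=Q$;
- $\lambda_X$ is the likelihood ratio, for $X=1$ against $X=0$, of the evidence in its side branches.

Extend the table $f_X$ multilinearly. Belief propagation (Pearl 1988) gives
$$v_X=f_X(v_{\mathrm{pa}(X)}),\qquad u_X=\frac{\lambda_Xt}{\lambda_Xt+1-t},\quad\text{where }t=f_X(u_{\mathrm{pa}(X)}).\tag{2}$$
If $X$ is observed or $\lambda_X\in\{0,\infty\}$, then $u_X$ is instead a constant, 0 or 1. Whether this happens depends only on the support.

The pairs $(u_Z,v_Z)$ of the different parents, the table $f_X$ and the ratio $\lambda_X$ depend on disjoint sets of tables. Let $\mathcal R_X$ be the closure of the set of possible pairs $(u_X,v_X)$. We must decide whether $\mathcal R_Q$ has a point with $u>v$, or one with $u<v$.

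*Likelihood ratios.* The possible values of $\lambda_X$ form an interval $I_X$. Its endpoints can be computed as in the 2U algorithm (Fagiuoli and Zaffalon 1998). Each normalized message is one number. It is linear-fractional in each incoming message and in the local table, so its extremes occur at extremes of those messages and at vertices of the polytope of allowed tables. Messages from children are combined two at a time.

To keep the tables strictly between 0 and 1, replace each vertex $f$ by $(1-\varepsilon)f+\varepsilon/2$, with $\varepsilon$ a formal infinitesimal, and let $\varepsilon\to0$ at the end. Unnormalized messages are polynomials in $\varepsilon$ of polynomial degree and bit size. The time is a function of $d$ times a polynomial.

Call $X\in\mathcal A$ *plain* if neither $X$ nor any node in its side branches is quantified. For plain $X$ we claim that $I_X$ is one of $\{1\}$, $(0,1]$, $[1,\infty)$ and $(0,\infty)$. Constant tables give the value 1. A child $C$ contributes a factor
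$$\frac{a_1\lambda_C+1-a_1}{a_0\lambda_C+1-a_0}.$$
Here $a_x$ is an average of the table of $C$ at $X=x$, with weights independent of $x$, and $\lambda_C$ is the ratio of the evidence at or behind the children of $C$ and at $C$ itself. This factor exceeds 1 only if $(a_1-a_0)(\lambda_C-1)>0$. In that case $C$ may copy or negate $X$ almost exactly, according to the sign of $a_1-a_0$. By induction on the branch, $\lambda_C$ can be pushed to $\infty$ or $0$, respectively. The factor is then unbounded, and the other children can contribute 1. Values below 1 are symmetric, which proves the claim.

*Plain nodes.* In the unit square, let $\mathsf D=\{u=v\}$, $\mathsf U=\{u\ge v\}$ and $\mathsf L=\{u\le v\}$. Call $\mathsf D,\mathsf U,\mathsf L$ and $\mathsf U\cup\mathsf L$ the *basic* sets.

For a nonempty set $S$, let $\Delta^+(S)$ be the union of the triangles with vertices $(0,0)$, $(1,1)$ and a point of $S$. Let $\Delta^-(S)$ be its image under $(u,v)\mapsto(1-u,1-v)$. Put $\Delta^0(S)=\mathsf D$ and $\Delta^?(S)=\Delta^+(S)\cup\Delta^-(S)$. These operators preserve unions, map basic sets to basic sets, and compose according to the product of signs. Call $S$ *simple* if $\Delta^+(S)$ is basic.

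An observed plain node has region $\{0\}\times[0,1]$ or $\{1\}\times[0,1]$, which is simple. Now let $X$ be plain and unobserved. Suppose that all its parents, except possibly one parent $Z_0$, have simple regions. Write $\mathrm{sg}(Z)$ for the influence of a parent $Z$. We claim that
$$\mathcal R_X=\mathsf B_X\cup\bigcup_{Z\in\mathrm{pa}(X)}\Delta^{\mathrm{sg}(Z)}(\mathcal R_Z),\tag{3}$$
where $\mathsf B_X$ is $\mathsf D$, together with $\mathsf U$ if $I_X$ has values above 1, and with $\mathsf L$ if it has values below 1.

Constant tables yield $\mathsf B_X$. Single-parent tables with $\lambda_X=1$ yield the other terms.

Conversely, take a possible pair $(u,v)$ with $u>v$; the opposite case is symmetric. If the right side of (3) contains $\mathsf U$, we are done. Otherwise $\lambda_X\le1$, and $\Delta^{\mathrm{sg}(Z)}(\mathcal R_Z)\subseteq\mathsf L$ for every parent $Z\ne Z_0$. Replacing $\lambda_X$ by 1, and these $u_Z$ by $v_Z$, can then only increase $u$, say to $u'$. In particular $Z_0$ must exist, since otherwise $u'=v$.

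The pair $(u',v)$ is the image of $(u_{Z_0},v_{Z_0})$ under a single-parent table compatible with $\mathrm{sg}(Z_0)$. So it lies in one of the triangles of $\Delta^{\mathrm{sg}(Z_0)}(\mathcal R_{Z_0})$. That triangle contains $(v,v)$, and hence $(u,v)$. This proves (3).

*The reduced problem.* Mark $Q$ and the at most $k$ nodes of $\mathcal A$ that are not plain. Also mark every node with two parents that are each marked or descended from a marked node. At most $2k+1$ nodes are marked.

By (3) and induction, the region of an unmarked node is either a basic set, one of the two segments above, or a set $\Delta^s(\mathcal R_M)\cup\mathsf B$. In the last case $M$ is its nearest marked ancestor, $s$ is a sign and $\mathsf B$ is basic. These descriptions are computed in one pass.

Now write (2) for the marked nodes only, using those descriptions for their unmarked parents. Let $\lambda_X$ range over the interior of $I_X$, or take its only value, and require $u_Q>v_Q$ or $u_Q<v_Q$. By continuity, the resulting existential sentence over the reals is true exactly when the corresponding counterexample exists.

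Its numbers of variables and polynomials, and its degree, are bounded in terms of $k$ and $d$. A sentence with $\nu$ variables and $\ell$ polynomials of degree at most $D$ can be decided in time $(\ell D)^{O(\nu)}$ times a polynomial in the size of its coefficients (Renegar 1992). This gives the stated bound. $\square$

### Single Quantified Node

It remains to obtain the coins of Lemma 6, and the quadratic term in its part (b), from one table. This requires forcing qualitative nodes to be random, although they are all allowed to be constant.

Let $E$ have parents $A_1,A_2,A_3,B_1,B_2,B_3$. Give it negative synergy on pairs with the same letter and positive synergy on mixed pairs. Its *intended* function is
$$(A_1\vee A_2\vee A_3)\wedge(B_1\vee B_2\vee B_3),$$
which is an allowed table. Write $h=P(E=1)$. For $0<h<1$ and a real function $s$ of the nodes, called a *score*, define
$$V(s)=\mathbb E[s\mid E=1]+\mathbb E[s\mid E=0].$$

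Let $N_0$ be the event that all six parents are 0. Let $N_1$ be the event that some triple is all 0, or that each triple contains exactly one 1. With $\Lambda=10^{36}$, let $s_0$ be the score for which
$$V(s_0)=P(N_0\mid E=0)-\Lambda\,P(N_1\mid E=1),$$
namely $s_0=(1-E)1_{N_0}-\Lambda E1_{N_1}$.

**Lemma 8** *Suppose that the six parents are independent.*

*(a) For every allowed table of $E$, $V(s_0)>0$ implies $V(s_0)/2\le1-h<1/\Lambda$.*

*(b) For the intended table, the supremum $v$ of $V(s_0)$ lies in $(0,1]$. It is approached by distributions in which each parent is 0 with probability at most $\Lambda^{-1/3}$.*

**Proof** (a) Let $f(a,b)$ be the table and $p_i$ the probabilities of the parents. The negative synergies give $f(a,b)\le f(0,b)+\sum_ia_if(\mathbf 1_i,b)$, where $\mathbf 1_i$ is a unit vector, and similarly in $b$. Taking expectations,
$$h\le\sum_xf(x)\prod_{i:x_i=1}p_i,$$
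where $x$ ranges over configurations with at most one 1 in each triple. Each such $x$ lies in $N_1$ and has probability at least $P(N_0)\prod_{i:x_i=1}p_i$. Hence $P(N_1\mid E=1)\ge P(N_0)$. So $V(s_0)>0$ gives $P(N_0)/(1-h)>\Lambda P(N_0)$, that is, $1-h<1/\Lambda$.

Next put $g=1-f$, and let $\pi_A,\pi_B$ be the probabilities that the two triples are all 0. The positive synergies give $g(0,0)\le g(a,0)+g(0,b)$. Also $1-h\ge\pi_B\,\mathbb E[g(a,0)]$ and $1-h\ge\pi_A\,\mathbb E[g(0,b)]$. Therefore
$$P(N_0\mid E=0)\le\pi_A+\pi_B\le2P(N_1)\le2P(N_1\mid E=1)+2(1-h),$$
and so $V(s_0)\le2(1-h)$.

(b) Now $h=(1-\pi_A)(1-\pi_B)$ and
$$V(s_0)=\frac{\pi_A\pi_B}{1-h}-\Lambda\alpha_A\alpha_B,$$
where $\alpha_A$ is the probability that the first triple has exactly one 1, given that it is not all 0, and similarly for $\alpha_B$. If every parent is 0 with probability $t$, this is at least $t^3/2-9\Lambda t^4$. So $v>0$, and clearly $v\le1$.

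If the first triple has probabilities $t_1,t_2,t_3>0$ of being 0, then $(1-\pi_A)\alpha_A=\pi_A\sum_i(1/t_i-1)$. By the inequality of arithmetic and geometric means, making the $t_i$ equal while keeping their product cannot decrease $V(s_0)$. The same holds for the second triple. Finally, $\pi_A,\pi_B\le1-h<1/\Lambda$ whenever $V(s_0)>0$. $\square$

Give $A_1$ the parents $H_1,\dots,H_5,R$, with their disjunction as its intended function. By *the eleven bits* we mean these six nodes and $A_2,A_3,B_1,B_2,B_3$. In the next lemma the last five are mutually independent and independent of $(H,R,A_1)$, while $R$ may depend on $H$ arbitrarily.

**Lemma 9** *There are a rational-valued score $s^*$ on the eleven bits, $A_1$ and $E$, a rational $\theta^*\in(0,1)^{11}$, and rationals $c,\eta>0$ with the following properties. The $R$-coordinate $\rho^*$ of $\theta^*$ has the form required in Lemma 6, and:*

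*(a) for any allowed tables, $V(s^*)\ge-\eta$ implies $c\le h\le1-c$;*

*(b) if $A_1$ and $E$ are as intended, $V(s^*)\ge-\eta$ implies that each of the eleven bits has probability in $[c,1-c]$;*

*(c) if $A_1$ and $E$ are as intended and the bits are independent with probabilities $\theta$, then $V(s^*)\le-c\|\theta-\theta^*\|^2$, with equality at $\theta=\theta^*$.*

**Proof** Fix a rational $\varepsilon\in(0,v/2]$. Let $Z$ count the zeros among the eleven bits, and put $s_1=s_0-\varepsilon EZ$.

By Lemma 8(b), there is a vector $\theta_0$ with $V(s_0)\ge v-\varepsilon/8$ in which each bit is 0 with probability at most $\Lambda^{-1/18}=1/100$. To obtain it, give the six parents of $A_1$ equal probabilities. Then $\mathbb E[Z\mid E=1]\le1/8$, so $V(s_1)\ge v-\varepsilon/4$ at $\theta_0$.

Now suppose only that
$$V(s_1)\ge v-\varepsilon/2.\tag{4}$$
Then $V(s_0)\ge v/2$, and Lemma 8(a) gives $v/4\le1-h<1/\Lambda$. If $A_1$ and $E$ are as intended, then also $V(s_0)\le v$, whence $\mathbb E[Z\mid E=1]\le1/2$. Each bit is therefore 0 with probability at most $3/4$. It is also 0 with probability at least $P(N_0)\ge(1-h)V(s_0)\ge v^2/8$. Thus (4) implies the conclusions of (a) and (b).

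We perturb $s_1$ to obtain (c), using the farthest-point argument of Straszewicz (1935). Work with intended tables and independent bits, on the set $\mathcal D$ of all $\theta$ with $0<h<1$. Let $\Psi(\theta)$ list, for each outcome of the eleven bits, its probability given the value of $E$ that it determines. Then $V(s)=\langle s,\Psi(\theta)\rangle$ and $\|\Psi\|_1=2$.

The all-zero outcome and the outcomes with a single 1 all have $E=0$. The odds of each bit are therefore a ratio of two coordinates of $\Psi$. So $\Psi$ has a smooth left inverse near the image of each interior point, and its Jacobian has full rank there.

Let $t=\varepsilon/100$. The function $V(s_1)+\frac t2\|\Psi\|^2$ attains its maximum over $\mathcal D$ at an interior point $\theta_1$. Indeed, any point at least as good as $\theta_0$ satisfies (4), and (4) confines $\theta$ to a compact subset of $(0,1)^{11}$. For $s_2=s_1+t\Psi(\theta_1)$, expanding the square gives
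$$\langle s_2,\Psi(\theta)-\Psi(\theta_1)\rangle\le-\tfrac t2\|\Psi(\theta)-\Psi(\theta_1)\|^2\le-c_1\|\theta-\theta_1\|^2$$
on $\mathcal D$, for some $c_1>0$. The last step uses the left inverse and the boundedness of $\mathcal D$. Thus $V(s_2)$ has zero gradient and negative definite Hessian at $\theta_1$. Outside any ball around $\theta_1$, it is below its maximum by a positive constant.

Choose a rational $\theta^*$ near $\theta_1$ with $\rho^*$ of the required form; such points are dense. The scores whose gradient vanishes at $\theta^*$ form a rational subspace. Because the Jacobian has full rank, the distance from $s_2$ to this subspace tends to 0 as $\theta^*\to\theta_1$. Pick a rational $s_3$ in it, close to $s_2$.

For sufficiently close choices, the Hessian of $V(s_3)$ is uniformly negative definite on a fixed ball around $\theta_1$. Outside that ball, $V(s_3)$ remains lower by a constant, since $\|\Psi\|_1=2$. Hence $V(s_3)\le v_3-c\|\theta-\theta^*\|^2$ on $\mathcal D$ for some $c>0$, where $v_3$ is the rational value at $\theta^*$. We can also ensure $|s_3-s_1|\le\varepsilon/48$.

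Regard $s_3-s_1$ as a function of the eleven bits, which extends $s_3$ to all values of $A_1$ and $E$. Put $s^*=s_3-v_3/2$. This gives (c). Comparison with $\theta_0$ gives $v_3\ge v-\varepsilon/4-\varepsilon/24$. With $\eta=\varepsilon/8$, the inequality $V(s^*)\ge-\eta$ therefore implies (4). Decreasing $c$ if necessary gives (a) and (b). $\square$

The objects in Lemma 9 do not depend on any input, so they can be built into a reduction.

**Theorem 10** *There are a constant $d_0$ and a polynomial-time algorithm that maps any instance $(\mathcal N,Q,\mathbf e)$ of `SQPN-NEGINF`, with at most $d$ parents per node, to an equivalent instance in which:*

- *exactly one node is quantified, and exactly one node is observed;*
- *the quantified node has at most $d_0$ parents, and its table depends only on SZ;*
- *every node has at most $\max(d+2,d_0)$ parents.*

*The same holds for `SQPN-POSINF`.*

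**Proof** Take $s^*,\theta^*,\rho^*,c,\eta$ from Lemma 9. Then take $\mathcal M,r,\sigma,K$ from Lemma 6 for this $\rho^*$.

*Construction.* Start with qualitative roots $H_1,\dots,H_5$ and $A_2,A_3,B_1,B_2,B_3$. Fix a surjection from the 32 values of $H$ onto the 22 pairs in $\{1,2\}\times(\Pi\cup\{z^\bullet\})$, and write it as $(\phi(H),z(H))$. Add the following qualitative nodes.

- Ten children of $H$ form two strings $G^1,G^2$. Their intended values are $G^{\phi(H)}=z(H)$ and $G^{3-\phi(H)}=z^\circ$.
- For each coin of $\mathcal M$, add two pentagon nodes, called its *generators*, with parents $G^1$ and $G^2$ respectively.
- Each coin itself becomes a qualitative child of $H$ and of its generators. It is intended to copy generator $3-\phi(H)$.
- The rest of $\mathcal M$ is unchanged.
- The node $R$ is a child of the terminals and is intended to compute $r$. The nodes $A_1$ and $E$ are as above.

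Thus one generator of each coin is being tested while the other is being used. Call the nodes with an intended function *checked*. Apart from the synergies of $E$, their assessments are ambiguous.

Let $\mathcal F$ be the event that some checked node differs from its intended function of its parents, or that generator $\phi(H)$ of some coin differs from $\kappa(z(H))/2\in\{0,1\}$. Choose a rational $\zeta>0$ with $\zeta\max|\sigma|\le\eta/4$ and $2\zeta K\le c$. Define
$$s'=s^*+\zeta H_1\sigma,\qquad s=s'-M1_{\mathcal F},$$
where $M$ is a large absolute constant.

The score $s$ depends on a fixed number of nodes. Make these the parents of the only quantified node $Q'$, with table
$$\frac12+\frac{(2E-1)\,s}{2\max|s|}.$$
The query node is $Q'$ and the evidence is $E=1$. For $0<h<1$,
$$P(Q'=1\mid E=1)-P(Q'=1)=\frac{(1-h)\,V(s)}{2\max|s|},$$
and for $h=1$ the difference is zero. So the new instance has a counterexample exactly when some choice of tables has $0<h<1$ and $V(s)>0$. The claims about parents and about the table follow from Lemma 6.

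*Faithful tables.* Call a choice *faithful* if all checked nodes are as intended and all generators use $\kappa/2$. Then $P(\mathcal F)=0$. Given any value of $H$, the coins are independent and fair. So the terminals are independent of the ten roots, and their possible laws are exactly those of $\mathcal M$.

The eleven bits are now independent, and $R$ has probability $\rho$. When $H_1=1$, the value of $E$ depends only on the $B_i$. Consequently
$$V(s)=V(s^*)+\zeta\,\omega\,\mathbb E[\sigma],\qquad\omega=P(H_1=1\mid E=1)+P(H_1=1\mid E=0)\in[0,2].$$

If the original instance has a counterexample, use Lemma 6(a) and choose the roots so that $\theta=\theta^*$. Then $V(s^*)=0$ and $\omega>0$, so $V(s)>0$.

If it has none, Lemmas 6(b) and 9(c) show that every faithful choice has
$$V(s)\le(-c+2\zeta K)(\rho-\rho^*)^2\le0.$$

*Arbitrary tables.* It remains to turn any $P$ with $V(s)>0$ into a faithful choice with $V(s)>0$. Below, constants hidden by $O(\cdot)$ are absolute and do not depend on $M$.

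Put $\delta=P(\mathcal F)$. Since $V(1_{\mathcal F})\ge\delta$, we have $V(s')>M\delta$. As $s'$ is bounded by an absolute constant, $\delta=O(1/M)$. Also $V(s^*)>-\eta/2$, so Lemma 9(a) gives $c\le h\le1-c$. Hence, for large $M$, changing $P$ by $O(\delta)$ in total variation keeps $0<h<1$ and changes $V(s^*)$ and $V(s')$ by $O(\delta)$.

Let $P'$ be obtained by giving all checked nodes their intended tables. Sample $P$ and $P'$ in topological order with shared randomness. They agree unless some checked node deviates under $P$, so their distance is at most $\delta$.

For large $M$, we therefore have $V(s^*)\ge-\eta$ under $P'$. By Lemma 9(b), every value of $H$ has probability at least $c^5$. Since $P'(\mathcal F)\le2\delta$, the table of each generator is within $2\delta/c^5$ of $\kappa/2$ on $\Pi\cup\{z^\bullet\}$. By Lemma 4, it is within $O(\delta)$ of $\kappa/2$ everywhere.

Replace these tables by $\kappa/2$. There is a fixed number of generators, so the resulting faithful choice is within $O(\delta)$ of $P$. Under it,
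$$V(s)=V(s')>M\delta-O(\delta)\ge0$$
for large $M$. This proves the equivalence.

For `SQPN-POSINF`, negate the output $Q$ in Lemma 6 and complement the table of $Q'$. $\square$

**Corollary 11** *There are constants $d_1$ and $w$ such that, on SQPNs with one quantified node and one observation, `SQPN-NEGINF` and `SQPN-POSINF` are*

*(a) $\mathsf{coNP}^{\mathsf{PP}}$-hard when each node has at most $d_1$ parents;*

*(b) $\mathsf{coNP}$-hard when the moral graph has pathwidth, and hence treewidth, at most $w$.*

**Proof** (a) Theorem 1 of de Campos and Cozman (2005) proves $\mathsf{NP}^{\mathsf{PP}}$-hardness of the complements of both queries. Its networks encode Boolean formulas and need at most two parents per node. Apply Theorem 10.

(b) Theorem 11 of de Campos and Cozman (2013) proves $\mathsf{coNP}$-hardness on networks consisting of a directed path, each node of which has at most two further parents. These parents are roots with no other child.

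Build the circuit of Lemma 6 along this path. Perform the comparisons one bit at a time, and accumulate $O$ and $I$ as running conjunctions. In the resulting order, only a bounded number of earlier nodes have later children at any point.

Place each buffer immediately before its gate. Let the seventeen chains read their lists in the same order, placing each chain node immediately after the node it reads. At each position, form a bag from the current node and the earlier nodes with children at or after that position. Add to every bag the terminals and the fixed number of nodes introduced in Theorem 10. This is a path decomposition of the moral graph with bounded width. $\square$

Part (b) shows that, unless $\mathsf P=\mathsf{NP}$, Theorem 7 does not extend from polytrees to all classes of bounded treewidth, even for $k=1$ and one observation.

## Conclusion

We have studied how the complexity of exact inference in binary SQPNs depends on the number of quantified nodes. On general graphs, limiting that number does not help. One table, which records nothing about the instance except its size, together with one observation, captures the whole problem while keeping the in-degree bounded. On polytrees, the number of quantified nodes and the in-degree control the complexity for any amount of evidence. Stepwise quantification thus admits exact polynomial-time inference in its early steps on polytrees of bounded in-degree, but not in general unless $\mathsf P=\mathsf{NP}$.

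Two limitations remain. The constant $d_0$ in our construction exceeds one hundred, so Theorem 10 does not settle the case of a small quantified table. The reduction also needs additive synergies, including zero ones. We leave open the complexity of general graphs with a fixed number of quantified nodes when only influences are assessed.
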